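\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vo}{V_{\mathrm{out}}}
\allowdisplaybreaks

\begin{document}
\title{Stochastic linear quadratic control with hidden state and regime in infinite horizon: an exact criterion for lossless feedback from a noise-free output}
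\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper studies an infinite-horizon stochastic linear-quadratic (SLQ) problem with regime switching and multiplicative noise. The controller sees a noise-free linear output, but not the state, the regime or the driving Brownian motion. We determine exactly when the infimum of the cost over sampled output feedbacks equals the full-information value. We assume that the initial law has a positive density and a finite second moment, and that the coupled algebraic Riccati equations (CAREs) have a stabilizing solution whose effective control weight is positive definite. The coefficients are otherwise arbitrary. The two values agree if and only if the optimal state feedback is almost everywhere a function of an \emph{observation map}, which is obtained from the coefficients in $2n+1$ algebraic steps, where $n$ is the dimension of the state. The criterion is decidable for rational data. It is made explicit when only the regime is hidden and when there is no diffusion. If the uncontrolled system is $L^2$-stable, the same criterion decides whether the loss caused by a noisy measurement vanishes with the noise. Three examples illustrate the results.

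\section{Introduction}\label{sec-intro}
Let $(\Omega,\mathcal F,\PP)$ carry a $d$-dimensional Brownian motion $W$ and a Markov chain $\alpha$ with state space $\cS=\{1,\dots,L\}$ and generator $(\pi_{ij})$. Put $E=\R^n\times\cS$. On $E$, the words \emph{null}, \emph{a.e.}\ and \emph{density} refer to the product of Lebesgue measure and counting measure. For symmetric matrices, $\le$ is the semidefinite order. The letter $K$ denotes a constant that may change from line to line.

Consider the controlled system
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=[A(\alpha_t)X(t)+B(\alpha_t)u(t)]\,dt+\sum_{k=1}^d[C_k(\alpha_t)X(t)+D_k(\alpha_t)u(t)]\,dW_k(t),\\
Y(t)&=H(\alpha_t)X(t),\qquad t\ge0,
\end{aligned}\right.
\end{equation}
with state $X(t)\in\R^n$, control $u(t)\in\R^m$ and output $Y(t)\in\R^p$. We write $\xi_t=(X(t),\alpha_t)$. The initial pair $\xi_0$ has a law $\mu$ with a density and a finite second moment. The Brownian motion is independent of $(X(0),\alpha)$, and $\alpha$ is conditionally independent of $X(0)$ given $\alpha_0$. We write $\PP_\nu$ or $\PP_\xi$ when $\mu$ is replaced by another law $\nu$ or by a point $\xi\in E$. The cost is
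\begin{equation}\label{cost}
J(u)=\E\int_0^\infty\big[\langle Q(\alpha_t)X,X\rangle+2\langle S(\alpha_t)X,u\rangle+\langle R(\alpha_t)u,u\rangle\big]dt,
\end{equation}
where the symmetric matrices $Q(i)$ and $R(i)$ may be indefinite.

A \emph{control} is a process with locally square integrable paths that is progressively measurable for the filtration of $(X(0),\alpha,W)$. It is \emph{admissible} if $\E\int_0^\infty(|X|^2+|u|^2)dt<\infty$. The infimum of $J$ over all admissible controls is the full-information value $V(\mu)$. A controller who sees only $Y$ must use the following smaller class.

\begin{definition}\label{def-strategy}
An \emph{output strategy} is a Borel map $\gamma(t,y)\in\R^m$, defined for $t\ge0$ and c\`adl\`ag paths $y$ in $\R^p$, with two properties. First, $\gamma(\cdot,y)$ is locally square integrable for every $y$. Second, there are times $0=t_0<t_1<\cdots\to\infty$ such that $\gamma(t,y)$ depends only on $y|_{[0,t_k]}$ when $t\in[t_k,t_{k+1})$.
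\end{definition}

The times $t_k$ are chosen by the controller and may be arbitrarily close to each other. The closed loop $u(t)=\gamma(t,Y)$ has a unique solution, obtained interval by interval. Some restriction of this kind is needed. Mere adaptedness of $u$ to $Y$ would be circular, because a noise-free output may reveal the control itself.

\medskip\noindent\textbf{Problem (M-SLQ-O).} Find the infimum $\Vo(\mu)$ of $J$ over the admissible controls generated by output strategies, with $\inf\emptyset=+\infty$. In particular, decide whether $\Vo(\mu)=V(\mu)$.

\medskip
The full-information problem is well understood. After the work of Ait Rami and Zhou \cite{AZ} and of Li, Zhou and Ait Rami \cite{LZA}, Sun and Yong \cite{SY} showed that open-loop and closed-loop solvability coincide in infinite horizon. Wu, Li and Zhang \cite{WLZ} proved this for the state equation in \eqref{state} with $d=1$ and an irreducible chain. Closed-loop solvability with jumps of the state is treated in \cite{DWXZ}. The result of \cite{WLZ} is our starting point. It says that an optimal controller needs only the present pair $(X(t),\alpha_t)$, and not the history of $(W,\alpha)$. We ask how much of this pair has to be measured.

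Wonham's separation theorem \cite{Wonham} does not answer this question. With multiplicative noise or a hidden regime, the control affects the quality of the information. This is the dual effect \cite{BT}. For a hidden regime and an observed state, Caines and Zhang \cite{CZ} and Tan and Zhang \cite{TZ} gave sufficient conditions for stabilization. Under distinguishability assumptions, necessary and sufficient conditions for stabilization are due to Xue and Guo \cite{XG} in discrete time and to Z.~Guo \cite{Guo} in continuous time.

In filtering, it is classical that a noise-free observation can be differentiated \cite{BJ,HK} and that its quadratic variation is a further observation \cite{TA,FP,JL,CKX}. We use both ideas. Kwakernaak and Sivan \cite{KS} and van Handel \cite{vH} characterized when the stationary error of an uncontrolled filter vanishes with the measurement noise. Their criteria are explicit for linear Gaussian and for finite-state signals. We know of no necessary and sufficient condition for $\Vo(\mu)=V(\mu)$ in the literature. The contributions of this paper are as follows.
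\begin{itemize}
\item We construct from $(A,B,C,D,H)$ a semialgebraic map $\phi_*$ on $E$. Suppose that the CAREs have a stabilizing solution with optimal gain $\Theta$ and positive definite effective control weight, and that $\mu$ has a positive density. Then $\Vo(\mu)=V(\mu)$ if and only if $\Theta(i)x$ is a.e.\ a function of $\phi_*(x,i)$ (Theorem \ref{thm-main}). No genericity, distinguishability or nondegeneracy of the system is assumed.
\item Derivatives and quadratic variations under a fixed control do not give the right answer. The controller can also tune the noise so that a drift becomes visible, and it pays for this in energy. The subspace $\cV(a)$ in \eqref{V} describes exactly the drifts that remain invisible. Convex duality produces a probing scheme for all other drifts, and Girsanov's theorem shows that no strategy does better.
\item For the model of \cite{WLZ} with observed state, the criterion says that hiding the regime is costly only when two regimes with different optimal gains differ by a shift of the drift of $W$, up to the sign of $W$ (Corollary \ref{cor-regime}).
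\item If the uncontrolled system is $L^2$-stable, the criterion also decides whether the loss tends to zero with the measurement noise (Theorem \ref{thm-noise}).
\end{itemize}
We do not claim that $\Vo(\mu)$ is attained, and we do not compute it when it exceeds $V(\mu)$. Equation \eqref{state} has no additive noise, so our results do not contain the stabilization theorems cited above.

The paper proceeds as follows. Section \ref{sec-adm} reduces the question to a tracking problem. Section \ref{sec-main} defines $\phi_*$ and states the main theorem. Sections \ref{sec-suff} and \ref{sec-nec} prove sufficiency and necessity. Section \ref{sec-explicit} gives explicit criteria, Section \ref{sec-noise} treats measurement noise, and Section \ref{sec-ex} contains examples.

\section{Admissible controls and the full-information value}\label{sec-adm}
A family $\Theta=(\Theta(i))_{i\in\cS}$ of $m\times n$ matrices is a \emph{stabilizer} if there are matrices $P_0(i)>0$ such that, with the argument $i$ suppressed,
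\[
P_0(A+B\Theta)+(A+B\Theta)^\top P_0+\sum_k(C_k+D_k\Theta)^\top P_0(C_k+D_k\Theta)+\sum_j\pi_{ij}P_0(j)<0,\qquad i\in\cS.
\]
This is the usual Lyapunov form of the $L^2$-stability of the closed loop; see \cite[Section 2]{WLZ}. The stabilizers form an open set. We write $\theta(x,i)=\Theta(i)x$. For symmetric matrices $P(i)$, put
\begin{align*}
\mathcal M(P,i)&=PA+A^\top P+\sum_kC_k^\top PC_k+Q+\sum_j\pi_{ij}P(j),\\
\mathcal L(P,i)&=PB+\sum_kC_k^\top PD_k+S^\top,\qquad
\mathcal N(P,i)=R+\sum_kD_k^\top PD_k.
\end{align*}
We call $\mathcal N$ the effective control weight. We use two assumptions.

\medskip\noindent\textbf{(H1)} There are $P$ and a stabilizer $\Theta$ such that, for all $i\in\cS$,
\[
\mathcal N(P,i)\ge0,\qquad \mathcal N(P,i)\Theta(i)+\mathcal L(P,i)^\top=0,\qquad \mathcal M(P,i)+\mathcal L(P,i)\Theta(i)=0.
\]
\textbf{(H2)} $\mathcal N(P,i)>0$ for all $i$, and the density of $\mu$ is positive a.e.

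\medskip
Assumption (H1) says that the CAREs have a static stabilizing solution. For a stabilizable system with $d=1$ and an irreducible chain, it is equivalent to the solvability of the full-information problem \cite[Section 5]{WLZ}.

\begin{lemma}\label{lem-energy}
Let $\Theta$ be a stabilizer. There is $K_1$ such that, for every control and every $t$,
\begin{equation}\label{energy}
\E|X(t)|^2+\E\int_0^t|X|^2ds\le K_1\Big(\E|X(0)|^2+\E\int_0^t|u(s)-\theta(\xi_s)|^2ds\Big).
\end{equation}
If $\E\int_0^\infty|u-\theta(\xi)|^2dt<\infty$, then $u$ is admissible and $\E|X(t)|^2\to0$. Under (H1), $V(\mu)=\E\langle P(\alpha_0)X(0),X(0)\rangle$, and every admissible control satisfies
\begin{equation}\label{squares}
J(u)=V(\mu)+\E\int_0^\infty\big\langle\mathcal N(P,\alpha_t)(u(t)-\theta(\xi_t)),u(t)-\theta(\xi_t)\big\rangle dt.
\end{equation}
\end{lemma}
\begin{proof}
Regard $v=u-\theta(\xi)$ as the input of the closed-loop system. By It\^o's formula and Young's inequality, $g(t)=\E\langle P_0(\alpha_t)X(t),X(t)\rangle$ satisfies $g'\le-cg+K\E|v|^2$ with $c>0$. This gives the first two assertions. For the last one, apply It\^o's formula to $\langle P(\alpha_t)X(t),X(t)\rangle$ on $[0,T]$, and let $T\to\infty$ along a sequence with $\E|X(T)|^2\to0$. By (H1),
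\[
\langle\mathcal Mx,x\rangle+2\langle\mathcal Lu,x\rangle+\langle\mathcal Nu,u\rangle=\langle\mathcal N(u-\Theta x),u-\Theta x\rangle .
\]
This is nonnegative, and it vanishes for the admissible control $u=\theta(\xi)$.
\end{proof}

Define the \emph{tracking gap} of a stabilizer by
\[
\Gamma(\Theta)=\inf_\gamma\ \E\int_0^\infty|u(t)-\theta(\xi_t)|^2dt,
\]
where $\gamma$ runs over all output strategies. Under (H1), $\Gamma(\Theta)=0$ implies $\Vo(\mu)=V(\mu)$. If $\mathcal N(P,i)>0$ for all $i$, the converse holds too.

For $\xi=(x,i)$, let $\mathbb B(\xi,\rho)=\{(x',i):|x'-x|<\rho\}$. The process $\xi_t$ leaves such a ball at the latest when the regime jumps.

\begin{lemma}\label{lem-small}
\begin{enumerate}
\item[(i)] If $\eps\le1$ and $\int_0^\eps|u|^2dt\le\eps$ a.s., then
\[
\PP_\xi\big(\xi_t\notin\mathbb B(\xi,\rho)\text{ for some }t\le\eps\big)\le K\eps\big(1+\rho^{-2}(1+|x|^2)\big).
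\]
\item[(ii)] If $\xi_0$ has a density and the control has only finitely many possible paths on $[0,t]$, then $\xi_t$ has a density.
\end{enumerate}
\end{lemma}
\begin{proof}
The chain jumps before time $\eps$ with probability at most $K\eps$. Hence (i) follows from the standard estimate
\begin{equation}\label{motion}
\E\sup_{s\le t}|X(s)-X(0)|^2\le K\Big(t\,\E|X(0)|^2+\E\int_0^t|u|^2ds\Big),\qquad t\le1.
\end{equation}
Under a deterministic control, $X(t)$ is the image of $X(0)$ under an invertible affine map determined by $(\alpha,W)$. So $\xi_t$ lies in a given null set with probability zero. Summing over the possible control paths gives (ii).
\end{proof}

\section{The observation map and the main result}\label{sec-main}
We use the following facts on semialgebraic sets and maps \cite{BCR,vdD}.
\begin{itemize}
\item Every set or map defined from semialgebraic data by a first-order formula is semialgebraic. First-order sentences with rational parameters are decidable (Tarski--Seidenberg).
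\item A semialgebraic set is a finite union of smooth manifolds. In particular, a semialgebraic subset of $E$ with empty interior is null.
\item A semialgebraic map on $E$ is $C^3$ and of locally constant rank on an open set with null complement.
\item A semialgebraic set of dimension at most $r$ is an $r$-dimensional $C^3$ submanifold near each of its points, apart from a semialgebraic subset of dimension less than $r$.
\end{itemize}

For $\xi=(x,i)$, let $\sigma(\xi,u)$ be the $n\times d$ matrix with columns $\sigma_k=C_k(i)x+D_k(i)u$. If a map $\phi$ with values in $\R^N$ is $C^2$ in $x$ near $\xi$, put
\[
a_\phi(\xi;u)=\nabla\phi\,\sigma\sigma^\top\nabla\phi^\top,\qquad
b_\phi(\xi;u)=\nabla\phi\,(A(i)x+B(i)u)+\tfrac12\sum_k\nabla^2\phi[\sigma_k,\sigma_k].
\]
These are the diffusion matrix and the drift of $\phi(\xi_t)$ between the jumps of the chain. Both are polynomials of degree at most two in $u$. We denote these polynomials by $a_\phi(\xi)$ and $b_\phi(\xi)$, and identify them with their coefficient vectors.

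Let $\cQ_N$ be the Euclidean space of polynomial maps $\R^m\to\R^N$ of degree at most two. For a matrix polynomial $a$ of degree at most two with $a(u)\ge0$ for all $u$, define
\begin{equation}\label{V}
\cV(a)=\big\{\beta\in\cQ_N:\ \text{there is $K$ with }\beta(u)\beta(u)^\top\le K(1+|u|^2)\,a(u)\ \text{ for all }u\in\R^m\big\}.
\end{equation}
This is a linear subspace, since $(\beta+\beta')(\beta+\beta')^\top\le2\beta\beta^\top+2\beta'\beta'^\top$. Let $\Pi(a)$ be the orthogonal projection of $\cQ_N$ onto $\cV(a)^\perp$. It is a semialgebraic function of $a$.

\begin{definition}\label{def-map}
For a semialgebraic map $\phi:E\to\R^N$, let
\[
\fD\phi=\big(\phi,\ a_\phi,\ \Pi(a_\phi)b_\phi\big)
\]
on the largest open set where $\phi$ is $C^2$, and $\fD\phi=(\phi,0,0)$ elsewhere. Put
\[
\phi_0(x,i)=H(i)x,\qquad \phi_{k+1}=\fD\phi_k,\qquad \phi_*=\phi_{2n+1}.
\]
We call $\phi_*$ the \emph{observation map} of \eqref{state}.
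\end{definition}

All these maps are semialgebraic. They depend neither on the weights nor on the generator of the chain.

Next we specify a null set to be discarded. For a semialgebraic map $\psi$ on $E$, let $O_r$ be the set of points near which $\psi$ is $C^3$ of constant rank $r$, and let $\mathcal I_r=\psi(O_r)$. Let $G_\psi$ be the union over $r$ of the sets of $\xi\in O_r$ such that $\mathcal I_r$ is an $r$-dimensional $C^3$ submanifold near $\psi(\xi)$ and $\psi(\xi)\notin\bigcup_{s<r}\mathcal I_s$.

\begin{lemma}\label{lem-G}
The set $G_\psi$ is semialgebraic and has null complement. If $\xi,\xi'\in G_\psi$ and $\psi(\xi)=\psi(\xi')$, then $\psi$ maps neighborhoods of $\xi$ and of $\xi'$ submersively into one and the same $C^3$ submanifold.
\end{lemma}
\begin{proof}
The definition is first-order, and $\bigcup_rO_r$ has null complement. By the constant rank theorem, $\psi|_{O_r}$ is locally a submersion onto an $r$-dimensional manifold. Hence $\dim\mathcal I_r\le r$, and the preimage in $O_r$ of a semialgebraic set of dimension less than $r$ is null. The set $O_r\setminus G_\psi$ is such a preimage. If $\xi\in O_r\cap G_\psi$ and $\xi'\in O_s\cap G_\psi$ have the same image, the last condition in the definition forces $r=s$. The required manifold is then a piece of $\mathcal I_r$.
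\end{proof}

Put $G=\bigcap_{k=0}^{2n+1}G_{\phi_k}$. We can now state the main result.

\begin{theorem}\label{thm-main}
Let (H1) hold, and consider the following statements:
\begin{enumerate}
\item[(i)] $\Vo(\mu)=V(\mu)$;
\item[(ii)] there is a Borel map $g$ such that $\Theta(i)x=g(\phi_*(x,i))$ for a.e.\ $(x,i)\in E$;
\item[(iii)] if $\xi,\xi'\in G$ and $\phi_*(\xi)=\phi_*(\xi')$, then $\theta(\xi)=\theta(\xi')$.
\end{enumerate}
Then (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i). If (H2) also holds, the three statements are equivalent.
\end{theorem}

\begin{corollary}\label{cor-all}
Suppose that a stabilizer exists and that $\mu$ has an a.e.\ positive density. Then $\Vo(\mu)=V(\mu)$ for all weights $(Q,S,R)$ satisfying (H1) if and only if $\phi_*$ is one-to-one on $G\setminus\{x=0\}$.
\end{corollary}

\begin{remark}\label{rmk-decide}
Assumption (H1), the condition $\mathcal N>0$ and statement (iii) are first-order in the data, $P$ and $\Theta$. So for rational data satisfying (H1) and (H2), an algorithm decides whether $\Vo(\mu)=V(\mu)$. We make no claim about its complexity. The answer is the same for all initial laws allowed by (H2).
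\end{remark}

The theorem and the corollary are proved at the end of Section \ref{sec-nec}, after some preparations.

\section{Sufficiency: learning at negligible cost}\label{sec-suff}
Let $\chi$ be a semialgebraic map from $E$ to a finite set. We define \emph{$\chi$-experiments} recursively. An experiment of depth $0$ announces a fixed vector and stops. An experiment of depth $k+1$ reads $j=\chi(\xi_t)$ at the current time, applies a constant control $u_j$ for a time $s_j\ge0$, and then runs a $\chi$-experiment $\cE_j$ of depth at most $k$. The \emph{size} of an experiment is the maximum of $\int(1+|u|^2)dt$ over its finitely many branches.

An \emph{output experiment} is a $\chi$-experiment in which $\chi$ records the position of each coordinate of $H(i)x$ relative to finitely many nonzero thresholds. Its reading times lie in a finite set, so an output strategy can carry it out. Output experiments can be concatenated, and later ones may be chosen according to earlier announcements. By Lemma \ref{lem-small}(ii), if $\xi_t$ has a density at the start of an experiment, it has one at the end.

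\begin{definition}\label{def-learn}
A Borel map $f$ on $E$ is \emph{learnable} if, for every law $\nu$ with a density and every $\eps>0$, there is an output experiment of size at most $\eps$ whose announcement $F$ satisfies
\[
\PP_\nu\big(|F-f(\xi_0)|>\eps\big)\le\eps .
\]
\end{definition}

For an experiment $\cE$, let $m_\cE(\xi)$ be the law of its announcement under $\PP_\xi$, viewed as a probability vector with the $\ell^1$ norm.

\begin{lemma}\label{lem-closure}
\begin{enumerate}
\item[(i)] $\phi_0$ is learnable.
\item[(ii)] If $f$ is learnable and $g$ is Borel, then $g\circ f$ is learnable.
\item[(iii)] If $f$ and $f'$ are learnable and semialgebraic, so is $(f,f')$.
\item[(iv)] Let $\chi$ be finitely valued, semialgebraic and learnable. For every $\chi$-experiment $\cE$, every law $\nu$ with a density and every $\eps>0$, there is an output experiment $\cE'$ with
\[
\mathrm{size}(\cE')\le\mathrm{size}(\cE)+\eps,\qquad\int|m_{\cE'}-m_\cE|\,d\nu\le\eps .
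\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), round $Y(0)$ to a fine finite grid. For (ii), approximate $g$ in probability under the law of $f(\xi_0)$ by a uniformly continuous map, and apply that map to the announcement.

For the other two parts, let $\tilde\xi$ be the pair at the end of an experiment of size at most $\delta$. By Lemma \ref{lem-small}(i),
\begin{equation}\label{cont}
h(\tilde\xi)-h(\xi_0)\to0\ \text{ in $\PP_\nu$-probability as }\delta\to0,\quad\text{if $h$ is continuous a.e.},
\end{equation}
uniformly over such experiments. For (iii), first learn $f(\xi_0)$. Then learn $f'(\tilde\xi)$ by an experiment designed for the law of $\tilde\xi$, and use \eqref{cont} with $h=f'$.

We prove (iv) by induction on the depth, together with the claim that $m_\cE$ is continuous a.e. Depth $0$ is trivial. In general $m_\cE(\xi)=h_{\chi(\xi)}(\xi)$, where $h_j(\xi)=\E_\xi\,m_{\cE_j}(\xi_{s_j})$ is computed under the constant control $u_j$. By Lemma \ref{lem-small}(ii), for a.e.\ $\xi$ the point $\xi_{s_j}$ is $\PP_\xi$-a.s.\ a continuity point of $m_{\cE_j}$. Since $\xi_{s_j}$ depends continuously on $\xi$, bounded convergence shows that $h_j$ is continuous a.e. The map $\chi$ is locally constant off a null set, so $m_\cE$ is continuous a.e.

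Now define $\cE'$ as follows. Run an output experiment of size at most $\delta$ whose announcement $\hat\jmath$ equals $\chi(\xi_0)$ with probability at least $1-\delta$, and let $\tilde\xi$ be the pair at its end. If $\hat\jmath=j$, apply $u_j$ for the time $s_j$. Given $\hat\jmath=j$, the resulting pair has a law $\nu_j$ with a density. (Take $\nu_j=\nu$ if this event has probability zero.) Finish with the output experiment that the induction hypothesis provides for $(\cE_j,\nu_j,\delta)$. The size increases by at most $2\delta$. By the Markov property,
\[
\int|m_{\cE'}-m_\cE|\,d\nu\le\delta+\E_\nu\big|h_{\hat\jmath}(\tilde\xi)-h_{\chi(\xi_0)}(\xi_0)\big| .
\]
The right side tends to $0$ with $\delta$, by \eqref{cont}.
\end{proof}

The next lemma converts \eqref{V} into a probing scheme. For $u\in\R^m$ and $v\in\R^N$, let $e_{u,v}\in\cQ_N$ represent the functional $\beta\mapsto\langle v,\beta(u)\rangle$. A \emph{design} is a finite family $(w_j,u_j,v_j)$ with $w_j>0$ and $\sum_jw_j=1$. Fix $e\in\cQ_N$ and $\eta>0$. A design is \emph{good for $a$} if
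\begin{equation}\label{good}
(1+|u_j|^2)\langle a(u_j)v_j,v_j\rangle<\eta\quad\text{for all }j,\qquad\Big|\Pi(a)e-\sum_jw_je_{u_j,v_j}\Big|<\eta .
\end{equation}

\begin{lemma}\label{lem-dual}
For every $a$ as in \eqref{V}, there is a design that is good for $a$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of all $e_{u,v}$ with $(1+|u|^2)\langle a(u)v,v\rangle<\eta$. It is symmetric and contains $0$. Suppose that $\Pi(a)e$ is not in its closed convex hull. By separation, there is $\beta\in\cQ_N$ with $\langle\Pi(a)e,\beta\rangle>1$ and $|\langle v,\beta(u)\rangle|\le1$ for all these $(u,v)$. Scaling $v$ gives
\[
\langle v,\beta(u)\rangle^2\le\eta^{-1}(1+|u|^2)\langle a(u)v,v\rangle\quad\text{for all }u,v .
\]
Thus $\beta\in\cV(a)$, and so $\langle\Pi(a)e,\beta\rangle=0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop-D}
If $\phi$ is semialgebraic and learnable, then $\fD\phi$ is learnable. Consequently, $\phi_*$ is learnable.
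\end{proposition}
\begin{proof}
By Lemma \ref{lem-closure}(ii) and (iv), in verifying Definition \ref{def-learn} we may read any finitely valued semialgebraic function of a learnable semialgebraic map. In particular, we may read $\phi$ rounded to a finite grid. Each experiment below uses finitely many readings of $\phi$, and they enter only the announcement, in a continuous way. We therefore argue with exact readings of $\phi$ and round them finely enough at the end.

\emph{Step 1: the diffusion matrix.} Fix $u$ and apply it on $[0,T]$. Read $\phi$ at the times $lT/M$, $0\le l\le M$. With $\Delta_l$ denoting the increments, announce $T^{-1}\sum_l\Delta_l\Delta_l^\top$. The size is $T(1+|u|^2)$.

Almost surely $\phi$ is $C^2$ near $\xi_0$. For small $T$, with high probability the path stays in a ball around $\xi_0$ on which $\phi$ is $C^2$ and $a_\phi(\cdot\,;u)$ is nearly constant. On this event the announcement converges in probability to $T^{-1}\int_0^Ta_\phi(\xi_t;u)dt$ as $M\to\infty$. So $a_\phi(\cdot\,;u)$ is learnable. A polynomial of degree at most two is determined by its values at finitely many fixed points. Hence $(\phi,a_\phi)$ is learnable.

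\emph{Step 2: the visible part of the drift.} Fix $e\in\cQ_N$. It suffices to show that
\[
f(\xi)=\langle\Pi(a_\phi(\xi))e,b_\phi(\xi)\rangle
\]
is learnable. Let $\nu$ and $\eps\in(0,1)$ be given. Let $O$ be an open set with null complement on which $\phi$ is $C^2$ and $\Pi(a_\phi)$ is continuous. We make the following choices, in this order.
\begin{itemize}
\item Choose a compact set $\mathcal K_0\subset O$ with $\nu(\mathcal K_0)\ge1-\eps$.
\item Choose $\rho>0$ such that the closed $\rho$-neighborhood $\mathcal K$ of $\mathcal K_0$ lies in $O$, and $|f-f(\xi)|\le\eps$ on $\mathbb B(\xi,\rho)$ for every $\xi\in\mathcal K_0$.
\item By Lemma \ref{lem-small}(i), choose $T\le\eps$ such that every experiment of size $T$ started at $\xi\in\mathcal K_0$ stays in $\mathbb B(\xi,\rho)$ with probability at least $1-\eps$.
\item Choose $\eta>0$ with $\eta\le\eps^3T$ and $\eta\max_{\mathcal K}|b_\phi|\le\eps$.
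\end{itemize}
The inequalities \eqref{good} for $a=a_\phi(\xi)$ are open conditions on $\xi\in O$. By Lemma \ref{lem-dual} and compactness, there is a finite list of designs that contains a good one for $a_\phi(\xi)$ whenever $\xi\in\mathcal K$. Select the first good design in the list, or the first design if none is good. This selection is a finitely valued semialgebraic function of $a_\phi(\xi)$, so we may read it.

The experiment has $M$ rounds. At the start $r_l$ of round $l$, read the selected design. For each $j$ in turn, apply $u_j$ for the time $w_jT/(M(1+|u_j|^2))$, and record $(1+|u_j|^2)$ times the inner product of $v_j$ with the increment of $\phi$ over that time. Let $\Sigma$ be the sum of all records, and announce $\Sigma/T$. The size is exactly $T$.

Write $u(t)$ and $v(t)$ for the current $u_j$ and $v_j$, and put $dc=(1+|u(t)|^2)dt$. Suppose that $\xi_0\in\mathcal K_0$, and stop at the exit from $\mathbb B(\xi_0,\rho)$. If there is no exit, It\^o's formula gives $\Sigma=\Sigma_1+\Sigma_2$, where
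\[
\Sigma_1=\int\langle v(t),b_\phi(\xi_t;u(t))\rangle\,dc
\]
and $\Sigma_2$ is the final value of a martingale with quadratic variation
\[
\int(1+|u(t)|^2)\langle a_\phi(\xi_t;u(t))v(t),v(t)\rangle\,dc .
\]
The list of designs does not depend on $M$. So the stopped state has coefficients bounded uniformly in $M$, and each round lasts at most $T/M$. Its largest oscillation over a round therefore tends to $0$ in probability as $M\to\infty$. Replacing $\xi_t$ by $\xi_{r_l}$ in round $l$ changes both integrals by bounded amounts that tend to $0$ in probability.

After this replacement, \eqref{good} shows that a completed round contributes $(T/M)f(\xi_{r_l})$ to $\Sigma_1$, up to an error $\eps T/M$. It also shows that a round contributes at most $\eta T/M$ to the quadratic variation. Consequently $|\Sigma_1/T-f(\xi_0)|\le2\eps+o(1)$ if there is no exit, and
\[
\PP_\nu(\xi_0\in\mathcal K_0,\ |\Sigma_2|>\eps T)\le\frac{\eta T+o(1)}{\eps^2T^2}\le\eps+o(1).
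\]
For large $M$, the announcement is thus within $4\eps$ of $f(\xi_0)$ with probability at least $1-4\eps$. So $f$ is learnable. Lemma \ref{lem-closure} now gives both assertions.
\end{proof}

\begin{proposition}\label{prop-track}
If $\Theta$ is a stabilizer and $\theta$ is learnable, then $\Gamma(\Theta)=0$.
\end{proposition}
\begin{proof}
We first describe one cycle $[0,h]$, with $h\le1$, started from a law with a density and with second moment $m_2=\E|X(0)|^2$. There is an output experiment of size at most $h^2$ whose announcement satisfies $\E|F-\theta(\xi_0)|^2\le h$. Indeed, fix a ball such that the projection of $\theta(\xi_0)$ onto it is close to $\theta(\xi_0)$ in $L^2$, and project a sufficiently accurate announcement onto that ball. Run this experiment and then apply $u=F$ until time $h$. Then
\[
\E\int_0^h|u-\theta(\xi_0)|^2dt\le2h^2+2h^2\,\E|\theta(\xi_0)|^2+h^2\le K(1+m_2)h^2 .
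\]
In particular, $\E\int_0^h|u|^2dt\le K(1+m_2)h$. By \eqref{motion} and the bound $\PP(\alpha_t\ne\alpha_0\mid\xi_0)\le Kt$, we get $\E|\theta(\xi_t)-\theta(\xi_0)|^2\le K(1+m_2)h$ for $t\le h$. Therefore
\begin{equation}\label{cycle}
\E\int_0^h|u-\theta(\xi_t)|^2dt\le K_2(1+m_2)h^2,
\end{equation}
where $K_2$ depends only on the system and $\Theta$. After enlarging $K_2$, the right side also bounds the error of using $u=0$ on $[0,h^2]$.

Now use $u=0$ on $[0,h^2]$, and then run successive cycles of lengths $h,h/2,h/3,\dots$. Each cycle is designed for the law of $\xi_t$ at its starting time, which has a density by Lemma \ref{lem-small}(ii). The lengths have infinite sum, so this defines an output strategy. Put $\bar m=K_1(\E|X(0)|^2+1)$. As long as the accumulated error is at most $1$, \eqref{energy} bounds the second moment by $\bar m$. If $3K_2(1+\bar m)h^2\le1$, induction over the cycles gives
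\[
\E\int_0^\infty|u-\theta(\xi_t)|^2dt\le K_2(1+\bar m)h^2\Big(1+\sum_{k\ge1}k^{-2}\Big)\le3K_2(1+\bar m)h^2 .
\]
Let $h\to0$.
\end{proof}

\section{Necessity: states that cannot be told apart}\label{sec-nec}
We now show that when the recursion of Definition \ref{def-map} stalls, no strategy obtains further information at negligible cost.

\begin{proposition}\label{prop-twin}
Let $\Theta$ be a stabilizer, and let $\mu$ have an a.e.\ positive density. Let $U\subset E$ be open, and let $z:U\to\R^r$ be a $C^3$ submersion, where $r=0$ is allowed. Assume that
\begin{enumerate}
\item[(a)] $\phi_0=\Psi_0\circ z$ on $U$ for a continuous map $\Psi_0$;
\item[(b)] if $\xi,\xi'\in U$ and $z(\xi)=z(\xi')$, then $a_z(\xi)=a_z(\xi')$ and $b_z(\xi)-b_z(\xi')\in\cV(a_z(\xi))$.
\end{enumerate}
If $\theta$ is not constant on some fiber of $z$, then $\Gamma(\Theta)>0$.
\end{proposition}
\begin{proof}
\emph{Step 1: localization.} Take two points of one fiber at which $\theta$ differs. We can find bounded neighborhoods $U_+,U_-\subset U$ of these points, a unit vector $e\in\R^m$ and numbers $c\in\R$, $\delta>0$ with
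\begin{equation}\label{sep}
\pm(\langle e,\theta\rangle-c)\ge\delta\quad\text{on }U_\pm .
\end{equation}
After shrinking them, $z(U_+)=z(U_-)=:\cO$, and $z$ has a $C^3$ section $s:\cO\to U_+$. For $y\in\cO$, put
\[
\bar b(y,u)=b_z(s(y);u),\qquad\bar\sigma(y,u)=\nabla z(s(y))\,\sigma(s(y),u).
\]
Let $\beta(\xi;u)=b_z(\xi;u)-\bar b(z(\xi),u)$. By (b), every $\xi\in U_+\cup U_-$ satisfies $a_z(\xi;u)=\bar\sigma\bar\sigma^\top(z(\xi),u)$ and, for some integer $k$,
\begin{equation}\label{dom}
\beta(\xi;u)\beta(\xi;u)^\top\le k(1+|u|^2)\,a_z(\xi;u)\quad\text{for all }u .
\end{equation}
For fixed $k$, \eqref{dom} defines a relatively closed set. By Baire's theorem, the union $O$ of the interiors of these sets is dense in $U_+\cup U_-$. Since $z$ is an open map, $U_-\cap z^{-1}(z(O\cap U_+))$ is open and nonempty, so it meets $O$. Hence there are points $\xi^0_\pm$ with $z(\xi_+^0)=z(\xi_-^0)$ and balls $\mathbb B_\pm=\mathbb B(\xi^0_\pm,2\rho)$, with closures in $U_\pm$, on which \eqref{dom} holds with a single $k$.

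Multiply $\bar b$, $\bar\sigma$ and $\Psi_0$ by a smooth cutoff that has compact support in $\cO$ and equals $1$ on $z(\mathbb B_+\cup\mathbb B_-)$. Then $\bar b$ and $\bar\sigma$ are Lipschitz in $y\in\R^r$, with constants $K(1+|u|^2)$ and $K(1+|u|)$. Call $(\xi_+,\xi_-)$ a \emph{matched pair} if $\xi_\pm\in\mathbb B(\xi_\pm^0,\rho)$ and $z(\xi_+)=z(\xi_-)$. The constants below depend neither on the matched pair nor on the strategy.

\emph{Step 2: matched pairs produce almost the same control.} Fix an output strategy $\gamma$ and $\eps\in(0,1]$. Let $\tau\le\eps$ be the time at which $\int_0^t(1+|u|^2)ds$ reaches $\eps$. The control $u^\eps=u\mathbf 1_{[0,\tau)}$ is generated by an output strategy $\gamma^\eps$. Consider the reference equation
\begin{equation}\label{ref}
dZ=\bar b(Z,\bar u)\,dt+\bar\sigma(Z,\bar u)\,d\bar W,\qquad\bar u(t)=\gamma^\eps(t,\Psi_0(Z)),\qquad Z(0)=z(\xi_\pm),
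\end{equation}
on $[0,\eps]$, where $\bar W$ is a Brownian motion. On each interval $[t_l,t_{l+1})$ of the strategy, $\bar u$ is fixed by the past. So \eqref{ref} has a pathwise unique strong solution, and the law of $\bar u$ is the same for all weak solutions.

Run the system from $\xi_\pm$ with $\gamma^\eps$, and let $\zeta$ be the exit time from $\mathbb B_\pm$. By Lemma \ref{lem-small}(i), $\PP_{\xi_\pm}(\zeta\le\eps)\le K\eps$. Put $Z(t)=z(X(t),\alpha_0)$ for $t\le\zeta$. After $\zeta$, continue $Z$ by \eqref{ref} with $\bar W=W$. By (a), $\bar u=u^\eps$ on $[0,\zeta)$. Let $\sigma_z=\nabla z\,\sigma$, let $\dagger$ denote the pseudoinverse, and put
\[
\lambda(t)=\mathbf 1_{\{t<\zeta\}}\,\sigma_z(\xi_t,u^\eps(t))^\dagger\,\beta(\xi_t;u^\eps(t)).
\]
By \eqref{dom}, $\sigma_z\lambda=\beta$ before $\zeta$, and $|\lambda|^2\le k(1+|u^\eps|^2)$. Thus $\int_0^\eps|\lambda|^2dt\le2k\eps$. By Girsanov's theorem, $W+\int\lambda\,dt$ is a Brownian motion on $[0,\eps]$ under an equivalent measure $\mathbb Q_\pm$. The relative entropy of $\PP_{\xi_\pm}$ with respect to $\mathbb Q_\pm$ is at most $k\eps$. By Pinsker's inequality, the two measures differ by at most $\sqrt{k\eps}$ on every event.

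Under $\mathbb Q_\pm$, the process $Z-\int\bar b(Z,\bar u)dt$ is a continuous local martingale with bracket $\int\bar\sigma\bar\sigma^\top(Z,\bar u)dt$. Hence $Z$ is a weak solution of \eqref{ref} on an extension of the probability space \cite[Section 5.4]{KaSh}. So $\bar u$ has the same law under $\mathbb Q_+$ and $\mathbb Q_-$. We conclude that, for every Borel set $\mathcal A\subset L^2(0,\eps;\R^m)$,
\begin{equation}\label{tv}
\big|\PP_{\xi_+}(u^\eps\in\mathcal A)-\PP_{\xi_-}(u^\eps\in\mathcal A)\big|\le K\sqrt\eps .
\end{equation}

\emph{Step 3: one member of the pair incurs a loss.} Let $\bar\theta$ bound $|\theta|$ on $U_+\cup U_-$, and put
\[
t_*=\frac{\eps}{2+4\bar\theta^2},\qquad\eta=\min\Big(\frac\eps4,\delta^2t_*\Big),\qquad\Gamma_\gamma(\xi)=\E_\xi\int_0^\infty|u-\theta(\xi_t)|^2dt,
\]
where $\Gamma_\gamma$ is computed under $\gamma$. The runs under $\gamma$ and $\gamma^\eps$ agree up to $\tau$. Consider the event that $\zeta>\eps$ and $\int_0^\infty|u-\theta(\xi_t)|^2dt<\eta$. On it,
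\[
\eps=\int_0^\tau(1+|u|^2)dt<(1+2\bar\theta^2)\tau+2\eta ,
\]
so $\tau>t_*$. By \eqref{sep} and the Cauchy--Schwarz inequality, on the same event,
\[
\pm\int_0^{t_*}(\langle e,u^\eps\rangle-c)\,dt>\delta t_*-\sqrt{t_*\eta}\ge0 .
\]
Take $\mathcal A=\{v:\int_0^{t_*}(\langle e,v\rangle-c)dt>0\}$. Markov's inequality gives
\[
\PP_{\xi_+}(u^\eps\in\mathcal A)\ge1-K\eps-\Gamma_\gamma(\xi_+)/\eta,\qquad
\PP_{\xi_-}(u^\eps\in\mathcal A)\le K\eps+\Gamma_\gamma(\xi_-)/\eta .
\]
Fix $\eps$ so small that $2K\eps+K\sqrt\eps\le1/2$. By \eqref{tv},
\begin{equation}\label{pair}
\Gamma_\gamma(\xi_+)+\Gamma_\gamma(\xi_-)\ge\eta/2\quad\text{for all matched pairs and all }\gamma .
\end{equation}

\emph{Step 4: integration.} By the local normal form of submersions, there are neighborhoods $U'_\pm\subset\mathbb B(\xi^0_\pm,\rho)$ of $\xi_\pm^0$ and a diffeomorphism $\iota:U'_+\to U'_-$ with $z\circ\iota=z$. The measures $\mu(\cdot)$ and $\mu(\iota(\cdot))$ on $U'_+$ both have a.e.\ positive densities, so their minimum $\mu'$ is not zero. The sets $U'_\pm$ are disjoint by \eqref{sep}. Hence \eqref{pair} yields
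\[
\int\Gamma_\gamma\,d\mu\ge\int_{U'_+}(\Gamma_\gamma+\Gamma_\gamma\circ\iota)\,d\mu'\ge\frac\eta2\,\mu'(U'_+)>0 .
\]
The bound does not depend on $\gamma$.
\end{proof}

We now return to the main theorem.

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}}]
(iii) $\Rightarrow$ (ii). The relation $g(\phi_*(\xi))=\theta(\xi)$, $\xi\in G$, defines a semialgebraic map on $\phi_*(G)$. Extend it by zero. The complement of $G$ is null by Lemma \ref{lem-G}.

(ii) $\Rightarrow$ (i). By Proposition \ref{prop-D} and Lemma \ref{lem-closure}(ii), $\theta$ is learnable. Proposition \ref{prop-track} gives $\Gamma(\Theta)=0$, and Lemma \ref{lem-energy} gives (i).

(i) $\Rightarrow$ (iii), under (H2). Suppose that $\xi,\xi'\in G$, $\phi_*(\xi)=\phi_*(\xi')$ and $\theta(\xi)\ne\theta(\xi')$. Since $\phi_k$ is a block of $\phi_{k+1}$, its rank at a point of $G$ is nondecreasing in $k$. The $2n+2$ numbers
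\[
\operatorname{rank}\nabla\phi_k(\xi)+\operatorname{rank}\nabla\phi_k(\xi'),\qquad0\le k\le2n+1,
\]
lie in $\{0,\dots,2n\}$. So for some $k\le2n$, the maps $\phi=\phi_k$ and $\psi=\phi_{k+1}$ have the same rank at $\xi$, and also at $\xi'$. Moreover, $\psi(\xi)=\psi(\xi')$.

By Lemma \ref{lem-G}, $\psi$ maps a neighborhood $U$ of $\{\xi,\xi'\}$ submersively into a manifold of some dimension $r$. Since $\phi$ also has rank $r$, the projection onto the block $\phi$ is an immersion of this manifold at $\psi(\xi)$. Hence there is a linear map $\Lambda$ with values in $\R^r$ whose composition with that projection is a chart. After shrinking $U$, the map $z=\Lambda\phi$ is a $C^3$ submersion and $\psi=\Psi\circ z$ on $U$, where $\Psi$ is the inverse chart.

Condition (a) of Proposition \ref{prop-twin} holds because $\phi_0$ is a block of $\psi$. At two points of $U$ with the same $z$, the values of $\psi=\fD\phi$ agree. So the values of $a_\phi$ agree, and those of $b_\phi$ differ by an element of $\cV(a_\phi)$. Since $a_z=\Lambda a_\phi\Lambda^\top$ and $b_z=\Lambda b_\phi$, condition (b) follows. Thus $\Gamma(\Theta)>0$. By \eqref{squares} and $\mathcal N>0$, we obtain $\Vo(\mu)>V(\mu)$.
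\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor-all}}]
If $\phi_*$ is one-to-one on $G\setminus\{x=0\}$, its inverse is semialgebraic, and (ii) holds for every $\Theta$. Conversely, suppose that two distinct points $(x,i)$ and $(x',i')$ of this set have the same image. The equation $\Theta(i)x=\Theta(i')x'$ defines a proper subspace of gains. The set of stabilizers is open and nonempty, so some stabilizer violates it. For this $\Theta$, the running cost $|u-\Theta(i)x|^2$ satisfies (H1) and (H2) with $P=0$, and (iii) fails.
\end{proof}

\section{Explicit criteria}\label{sec-explicit}
Suppose first that the state is observed, that is, $H(i)=I$ for all $i$. Put
\[
\Delta_{ij}(x,u)=(A(i)-A(j))x+(B(i)-B(j))u .
\]
Call two regimes $i$ and $j$ \emph{twins} if, for all $x$ in some nonempty open set,
\begin{equation}\label{twins}
a_{\phi_0}(x,i)=a_{\phi_0}(x,j)\quad\text{and}\quad\Delta_{ij}(x,\cdot)\in\cV(a_{\phi_0}(x,i)).
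\end{equation}
Here $a_{\phi_0}=\sigma\sigma^\top$. For $d=1$ we write $C,D$ instead of $C_1,D_1$.

\begin{corollary}\label{cor-regime}
Let $H(i)=I$ for all $i$, and let (H1) and (H2) hold. Then $\Vo(\mu)=V(\mu)$ if and only if $\Theta(i)=\Theta(j)$ for all twins $i,j$. If $d=1$, then $i$ and $j$ are twins if and only if $(C(j),D(j))=\pm(C(i),D(i))$ and one of the following holds:
\begin{enumerate}
\item[(i)] $(A(i)-A(j),B(i)-B(j))=\lambda\,(C(i),D(i))$ for some $\lambda\in\R$;
\item[(ii)] $D(i)=0$, $C(i)$ has rank one, and the range of $\Delta_{ij}$ lies in that of $C(i)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The equality $\phi_1(x,i)=\phi_1(x',j)$ means that $x=x'$ and \eqref{twins} holds. If $i$ and $j$ are not twins, this happens only for a null semialgebraic set of $x$. So if twins have equal gains, $\theta$ is a.e.\ a semialgebraic function of $\phi_1$, and Theorem \ref{thm-main} applies. Conversely, suppose that \eqref{twins} holds on a nonempty open set $\cO$ and that $\Theta(i)\ne\Theta(j)$. Then Proposition \ref{prop-twin} applies with $U=\cO\times\{i,j\}$ and $z=x$.

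Let $d=1$, and write $w=(x,u)$, $\mathsf M_iw=C(i)x+D(i)u$ and $\Delta=\Delta_{ij}$. The stated conditions imply \eqref{twins}: for all $x$ in case (i), and whenever $C(i)x\ne0$ in case (ii). Conversely, let \eqref{twins} hold on $\cO$. Its first part is a polynomial identity, so $\mathsf M_iw=\pm\mathsf M_jw$ for every $w$. A vector space is not the union of two proper subspaces, so $\mathsf M_j=\pm\mathsf M_i$. The second part gives $\Delta w\in\R\,\mathsf M_iw$ on $\cO\times\R^m$. There are three cases.

If $\mathsf M_i=0$, then $\Delta=0$, and (i) holds.

If $\mathsf M_i$ has rank at least two, then $\Delta w\wedge\mathsf M_iw=0$ identically. So $\Delta w=\lambda(w)\mathsf M_iw$ whenever $\mathsf M_iw\ne0$. If $\mathsf M_iw$ and $\mathsf M_iw'$ are independent, linearity gives $\lambda(w)=\lambda(w+w')=\lambda(w')$. Hence $\lambda$ is constant, and (i) holds.

If $\mathsf M_i$ has rank one, the range of $\Delta$ lies in that of $\mathsf M_i$. For $D(i)=0$ this is (ii). For $D(i)\ne0$, the hyperplane $\ker\mathsf M_i$ meets $\cO\times\R^m$ in a nonempty relatively open set, on which $\Delta$ vanishes. So $\ker\mathsf M_i\subset\ker\Delta$, and (i) holds.
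\end{proof}

Without diffusion, $\phi_*$ reduces to the free response and the Markov parameters. These are the familiar invariants in the observability theory of switched systems \cite{BP}. Put
\[
\mathsf O_ix=\big(H(i)A(i)^lx\big)_{0\le l\le2n+1},\qquad\mathsf G_i=\big(H(i)A(i)^lB(i)\big)_{0\le l\le2n}.
\]

\begin{corollary}\label{cor-nodiff}
Let all $C_k(i)$ and $D_k(i)$ vanish, and let (H1) and (H2) hold. Then $\Vo(\mu)=V(\mu)$ if and only if the following holds for all $i,j$, including $i=j$: if $\mathsf G_i=\mathsf G_j$ and $\mathsf O_i,\mathsf O_j$ have the same range, then $\mathsf O_ix=\mathsf O_jx'$ implies $\Theta(i)x=\Theta(j)x'$.
\end{corollary}
\begin{proof}
Here $a_\phi=0$ and $\cV(0)=\{0\}$. So $\phi_*(x,i)$ equals $(\mathsf O_ix,\mathsf G_i)$ up to zero and repeated entries. Discard the points $(x,i)$ for which $\mathsf O_ix$ lies in the range of some $\mathsf O_j$ that does not contain the range of $\mathsf O_i$. They form a null semialgebraic set. Among the remaining points, equal values of $\phi_*$ force equal ranges. So the stated condition implies (ii) of Theorem \ref{thm-main}.

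Conversely, suppose that (ii) holds, that $\mathsf G_i=\mathsf G_j$ and that the ranges agree. The subspace $\{(x,x'):\mathsf O_ix=\mathsf O_jx'\}$ projects onto both factors. So $\Theta(i)x=\Theta(j)x'$ a.e.\ on this subspace, and hence everywhere on it.
\end{proof}

At the opposite extreme, control-dependent noise typically makes one scalar output sufficient.

\begin{corollary}\label{cor-generic}
Fix $n,m,p,d,L\ge1$. For all $(C,D,H)$ outside a proper algebraic set, and for all $A$, $B$, generators and weights satisfying (H1), we have $\Vo(\mu)=V(\mu)$.
\end{corollary}
\begin{proof}
Let $h(i)$ be the first row of $H(i)$, and fix $v\in\R^m\setminus\{0\}$. With the argument $i$ suppressed, put
\[
\Upsilon=\sum_k\big[(hD_kv)C_k+D_kv\,hC_k\big],\qquad f_l(x,i)=h(i)\Upsilon(i)^lx .
\]
For $\phi=(f_l,f_0)$, the off-diagonal entry of $\frac12[a_\phi(\xi;v)-a_\phi(\xi;-v)]$ is $f_{l+1}(\xi)$. By Lemma \ref{lem-closure} and Proposition \ref{prop-D}, every $f_l$ is learnable. Suppose that the $nL$ row vectors $(h(1)\Upsilon(1)^l,\dots,h(L)\Upsilon(L)^l)$, $0\le l<nL$, are independent. Then $\theta$ is a linear function of the $f_l$, and Proposition \ref{prop-track} applies.

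The determinant of these rows is a polynomial in $(C,D,H)$. To see that it is not zero, take $h=(1,\dots,1)$, $hD_1v=1$ and $D_k=0$ for $k>1$. Then $\Upsilon=(I+D_1vh)C_1$, and the first factor has determinant $2$. So the $\Upsilon(i)$ can be made diagonal with $nL$ distinct eigenvalues in all, which gives a Vandermonde determinant.
\end{proof}

\section{SLQ problems with small measurement noise}\label{sec-noise}
Let $\widetilde W$ be a $p$-dimensional Brownian motion independent of $(X(0),\alpha,W)$, and add it to the filtration. Lemma \ref{lem-energy} is unaffected. For $\kappa>0$, suppose that the controller sees only
\[
Y_\kappa(t)=\int_0^tY(s)\,ds+\kappa\widetilde W(t).
\]
Let $V_\kappa(\mu)$ be the infimum of $J$ over admissible controls of the form $u(t)=\gamma(t,Y_\kappa)$, with $\gamma$ as in Definition \ref{def-strategy}.

\begin{theorem}\label{thm-noise}
Let (H1) and (H2) hold, and suppose that the zero gain is a stabilizer. If the conditions of Theorem \ref{thm-main} hold, then $V_\kappa(\mu)\to V(\mu)$ as $\kappa\to0$. Otherwise, $\inf_{\kappa>0}V_\kappa(\mu)>V(\mu)$.
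\end{theorem}
\begin{proof}
For a fixed path of $\widetilde W$, a strategy based on $Y_\kappa$ is an output strategy. By conditioning and \eqref{squares}, $V_\kappa(\mu)\ge V(\mu)+c\,\Gamma(\Theta)$, where $c>0$ is the least eigenvalue of the matrices $\mathcal N(P,i)$. If the conditions fail, then $\Gamma(\Theta)>0$. This proves the second assertion.

Suppose that they hold, and let $\delta>0$. Take the strategy from the proof of Proposition \ref{prop-track}, with tracking error at most $\delta$. By Lemma \ref{lem-energy}, some cycle ends at a time $T$ with $\E|X(T)|^2\le\delta$. Put $u=0$ after $T$. By \eqref{energy} for the zero gain and \eqref{squares}, the resulting control satisfies $J(u)\le V(\mu)+K\delta$.

This control has finitely many possible paths. It is determined by comparing the coordinates of $Y(s)$ with nonzero thresholds at finitely many times $s>0$. At each such time, $Y$ is a.s.\ continuous. Also $\xi_s$ has a density, so a.s.\ no coordinate of $Y(s)$ equals a threshold. For small $\kappa$, replace $Y(s)$ by $(Y_\kappa(s)-Y_\kappa(s-\kappa))/\kappa$, and call the new control $u_\kappa$. Along the original run, this quantity converges to $Y(s)$ in probability. The two runs agree until the first comparison on which they differ. Hence $\PP(u_\kappa\ne u)\to0$.

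The controls are uniformly bounded and vanish after $T$, so $u_\kappa\to u$ in $L^2(dt\times d\PP)$. By linearity and \eqref{energy} for the zero gain, the states converge in the same norm. Thus $J(u_\kappa)\to J(u)$, and the first assertion follows.
\end{proof}

\section{Examples}\label{sec-ex}
In this section $\mu$ has an a.e.\ positive density.

\begin{example}[Control-dependent noise can remove the loss]
Let $L=1$ and $\delta\in\R$, and consider
\[
dX_1=(X_2-X_1)\,dt+(X_1+\delta u)\,dW,\qquad dX_2=(u-X_2)\,dt,\qquad Y=X_1,
\]
with $J(u)=\E\int_0^\infty|u+X_2|^2dt$. Assumptions (H1) and (H2) hold with $P=0$ and $\Theta=(0,-1)$, so $V(\mu)=0$. The pair $(A,H)$ is observable for every $\delta$. Here $a_{\phi_0}=(x_1+\delta u)^2$ and $b_{\phi_0}=x_2-x_1$.

If $\delta=0$, the constants belong to $\cV(a_{\phi_0})$ whenever $x_1\ne0$. Proposition \ref{prop-twin} with $z=x_1$ gives $\Vo(\mu)>0$. So Kalman observability is not sufficient.

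If $\delta\ne0$, every element of $\cV(a_{\phi_0})$ vanishes at $u=-x_1/\delta$. Hence $\phi_1$ is one-to-one, and $\Vo(\mu)=0$. The controller reads $X_2$ by briefly cancelling the noise.
\end{example}

\begin{example}[Observation through the noise alone]
Let $L=1$, and consider
\[
dX_1=-X_1\,dt+X_2\,dW,\qquad dX_2=(u-X_2)\,dt+X_2\,dW,\qquad Y=X_1 .
\]
The pair $(A,H)$ is not observable. However, $\phi_1$ contains $x_1$ and $x_2^2$, and the corresponding off-diagonal entry of $a_{\phi_1}$ is $2x_2^3$ off a null set. So $x$ is a.e.\ a function of $\phi_2$, and $\Vo(\mu)=V(\mu)$ for all weights satisfying (H1). Thus Kalman observability is not necessary either.
\end{example}

\begin{example}[The uniform bound in \eqref{V} matters]
Let $n=m=d=L=2$. In both regimes, take $H=I$, $A=-I$, $C_1=C_2=0$ and
\[
\sigma(\xi,u)=\begin{pmatrix}u_1&u_2\\0&u_1\end{pmatrix}.
\]
Let $B(1)u=(0,u_1)^\top$ and $B(2)=0$. For every $u$, the drift difference $\beta(u)=(0,u_1)^\top$ lies in the range of $\sigma$. So under any constant control, the two regimes give equivalent laws to the state on bounded time intervals.

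For $u_1\ne0$, however, $\sigma^{-1}\beta(u)=(-u_2/u_1,1)^\top$, which is unbounded near $u=(0,1)$. Hence $\beta\notin\cV(\sigma\sigma^\top)$, and $\phi_1$ is one-to-one. Therefore $\Vo(\mu)=V(\mu)$ for all weights satisfying (H1). A test that examines each control value separately would give the wrong answer here.
\end{example}

\end{document}
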